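\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{mainproposition}[maintheorem]{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Eval}{Eval}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}
\title{Truthful in Expectation and Exactly Envy-Free:\\ Cake Cutting with Finitely Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

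\begin{document}
\maketitle

\begin{abstract}
An envy-free cake-cutting protocol need not reward honesty: an agent may obtain a better share by lying. Truthful lotteries over envy-free divisions have been known since 2010. For general valuations they rely on perfect partitions, and their known query implementation is only approximately fair. The recent polynomial protocols of Mackenzie and Suzuki and of Aziz are exactly fair, but come with no guarantee of truthfulness.

We show that both requirements can hold exactly, in the Robertson--Webb model with evaluation queries at arbitrary points. For any $n$ agents with nonnegative, additive, nonatomic valuations, our randomised protocol has three properties:
\begin{itemize}
\item It returns a complete, exactly envy-free allocation, and its expected number of queries is finite on every profile.
\item If the other agents answer according to any fixed valuations, honesty maximises an agent's expected value among all adaptive strategies.
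\item For step densities of $b$-bit precision, it uses $O(n^5(n+b))$ queries in expectation.
\end{itemize}
Some dependence on the valuations is unavoidable. For every $n\ge2$, no protocol that is truthful in expectation and returns complete envy-free allocations has an expected query bound depending only on $n$. For fixed $n\ge2$, when the cake may be cut only at queried points, the optimal expected cost at precision $b$ is $\Theta(b)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cake-cutting protocol divides the interval $[0,1]$ among agents whose preferences it can learn only by asking them. The division is \emph{envy-free} if nobody would rather have another agent's share. The protocol is \emph{truthful} if nobody gains by giving false answers. The two properties are different even for cut-and-choose. That protocol is envy-free, but a cutter who knows the chooser's tastes can often move her cut and keep more than half of her value.

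The query cost of envy-freeness alone is now known to be polynomial. The finite protocol of Brams and Taylor~\cite{BT} was followed by the bounded protocol of Aziz and Mackenzie~\cite{AM}. Mackenzie and Suzuki~\cite{MS} then used random cuts to obtain a polynomial expected bound, and Aziz~\cite{Aziz} obtained a deterministic bound of $O(n^6\log n)$. Thus polynomial cost does not require randomness.

Truthfulness does require it. No deterministic mechanism for two agents is truthful and always gives each of them half of her value~\cite{BST}. A random outcome escapes this obstacle, as Chen, Lai, Parkes and Procaccia~\cite{CLPP} and Mossel and Tamuz~\cite{MT} observed. Take a \emph{perfect} partition, whose $n$ pieces are each worth $1/n$ to everyone, and hand out the pieces in random order. The result is envy-free, and no report changes an agent's expected value. However, no finite deterministic protocol finds a perfect partition~\cite{RW}. Br\^anzei and Miltersen~\cite{BM} implemented the idea with queries by accepting an error in fairness. This leaves a basic question: can a query protocol for general valuations be truthful in expectation and \emph{exactly} envy-free? If so, can it keep the polynomial expected cost of~\cite{MS}?

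\bigskip
\noindent\textbf{Our Contribution.} For every $n\ge2$, the answer to the first question is yes and the answer to the second is no. In the following theorem, a \emph{$b$-bit valuation} has a density that is constant on each of the $2^b$ equal subintervals of the cake and takes values that are multiples of $2^{-b}$.

\begin{maintheorem}[Truthful exact envy-free division]\label{thm:main}
For every $n\ge2$ there is a randomised protocol with the following properties on every profile of nonnegative, additive, nonatomic valuations, each of total value one.
\begin{enumerate}[label=(\alph*)]
\item With honest agents, it returns a complete, exactly envy-free allocation with probability one, after a number of queries with finite expectation.
\item If the other agents are honest, no strategy, even an adaptive one, gives an agent a higher expected value than honesty. Answering according to a fixed false valuation gives her strictly less.
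\item With honest agents and $b$-bit valuations, its expected number of queries is $O(n^5(n+b))$.
\end{enumerate}
The protocol is not told $b$. It uses only fair coins, $O(n)$ of them in expectation.
\end{maintheorem}

A $b$-bit valuation may have $2^b$ steps, so the bound in (c) is far too small to learn the valuations. The work between queries is polynomial too.

\begin{mainproposition}[Expected computation]\label{prop:computation}
With honest agents and $b$-bit valuations, the protocol of Theorem~\ref{thm:main} uses $(n+b)^{O(1)}$ exact arithmetic operations and comparisons in expectation.
\end{mainproposition}

Our second theorem shows that $b$ cannot be removed. It needs truthfulness only against false valuations chosen before the run.

\begin{maintheorem}[No bound in the number of agents]\label{thm:lower}
Let $n\ge2$. Suppose a randomised protocol terminates almost surely, returns complete envy-free allocations, and is truthful in expectation against fixed false valuations.
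\begin{enumerate}[label=(\alph*)]
\item If this holds for all positive step densities, then for every $q$ there is such a profile on which it makes more than $q$ queries with probability at least $1/(8n)$. This is so even if it may place finitely many output cuts anywhere, free of charge.
\item If this holds for all $b$-bit densities with values in $[1/2,5]$, and the protocol cuts only at queried points, then on some such profile its expected number of queries is at least $(b-\log_2(80n))/(8n)$.
\end{enumerate}
\end{maintheorem}

Our protocol cuts only at queried points. For each fixed $n\ge2$, the optimal expected cost of truthful envy-free division by such protocols is therefore $\Theta(b)$. Without truthfulness it is bounded by a constant.

\begin{remark}[The incentive guarantee]
In Theorem~\ref{thm:main}(b), the deviating agent may know all valuations and see every earlier query, answer and coin toss. The other agents may follow any fixed valuations, true or false. Honesty is thus an \emph{ex post Nash equilibrium}. We do not claim that it is optimal against opponents who themselves lie adaptively, or that coalitions cannot gain.
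\end{remark}

\paragraph{Relation to earlier protocols.}
We start from a truthful fractional allocation and realise it as a lottery, in the manner of Lavi and Swamy~\cite{LS}. The fractional allocation pays each agent, in cake, her quadratic score minus the average score. This is the competitive scoring rule of Kilgour and Gerchak~\cite{KG} and Lambert et al.~\cite{Lambert}. Freeman, Pennock and Wortman Vaughan~\cite{FPV} showed how such rules become mechanisms for dividing homogeneous goods. The score creates an advantage between any two agents who report different values. As in~\cite{MS}, we use advantages that come from observed disagreement to absorb the errors of physical cuts. We control those errors by the rounding method of Alon and Graur~\cite{AG}, with the weighted-median cuts of Aziz~\cite{Aziz}.

The difficulty is deciding when to stop. Agents who have agreed so far may disagree at the very last cut. The protocol must then go back and give them an advantage over one another. But if disagreement earns a reward, an agent has a reason to fake it. We remove this incentive by never treating an envy-free lottery as final. The protocol uses it with probability one half. Otherwise it subtracts the lottery from the fractional allocation, doubles all future rewards and continues. The rate at which each point of the cake is scored is then the same in expectation, whatever anyone answers. Subtracting and rescaling is familiar from the Bernoulli factory of Keane and O'Brien~\cite{KO}, and Dughmi et al.~\cite{DHKN} used such factories to make incentive guarantees exact. Here the remainder must also stay nonnegative at every point and exactly envy-free, although the agents steer the construction.

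The lower bound hides a short interval that behaves like an indivisible object. For one object and balanced payments, envy-freeness and truthfulness are classically incompatible~\cite{TT}. We prove a quantitative version for lotteries, which forces the protocol to find and split the interval. Shrinking the interval to defeat free output cuts follows Farhadi and Hajiaghayi~\cite{FH}.

\paragraph{Scope and related guarantees.}
Our protocol asks evaluation queries at points of its own choosing, as the model of~\cite{MS} permits. The dictatorship theorem of~\cite{BM} concerns deterministic protocols whose points all come from agents' cuts. Kurokawa, Lai and Procaccia~\cite{KLP} rule out deterministic truthful envy-free protocols whose cost is bounded in terms of the number of steps in the densities; Theorem~\ref{thm:lower} concerns randomised protocols and expected cost. When piecewise linear densities are revealed in full, a perfect partition can be computed directly~\cite{CLPP}. We do not improve the query bounds for envy-freeness without incentives.

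Section~\ref{sec:model} gives the model and Section~\ref{sec:local} the three local guarantees. Section~\ref{sec:protocol} combines them into the protocol. Section~\ref{sec:lottery} constructs the lotteries, and Section~\ref{sec:cost} counts queries. Section~\ref{sec:lower} proves the lower bound and shows that, for bounded densities, it disappears if some cake may be discarded.

\section{The query and incentive model}\label{sec:model}

\subsection{Cake, values and plans}

Agent $i\in[n]$ has a nonatomic Borel probability measure $v_i$ on $[0,1]$. Her cumulative value $F_i(z)=v_i([0,z])$ is continuous and nondecreasing. Intervals of value zero are allowed. A \emph{piece} is a finite union of intervals, and we disregard finite sets of points throughout. An \emph{allocation} gives the agents disjoint pieces $X_1,\dots,X_n$. It is \emph{complete} if they cover the cake.

\begin{definition}[Plans and advantages]
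A \emph{plan} is a list $x=(x_1,\dots,x_n)$ of nonnegative step functions on $[0,1]$ with sum one. For a step function $f$, write $v_i(f)=\int f\,dv_i$. The \emph{advantage} of $i$ over $j$ is
\[
\Delta_{ij}(x)=v_i(x_i)-v_i(x_j).
\]
We use the same notation for any list of $n$ step functions, and identify an allocation with the indicator functions of its pieces. A plan or allocation is \emph{envy-free} if all its advantages are nonnegative.
\end{definition}

One may read $x_i(z)$ as the probability with which the point $z$ is owed to agent $i$. Advantages are linear in $x$. We write $\mu=\sum_iv_i$, so that $\mu([0,1])=n$.

\subsection{Queries and recorded values}

The query $\Eval_i(z)$ returns $F_i(z)$. The query $\Cut_i(y)$, for $y\in[0,1]$, returns any $z$ with $F_i(z)=y$. In both cases we call $z$ a \emph{queried point}. The usual queries on arbitrary intervals~\cite{RW} can each be simulated with two of these.

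To \emph{record} a point is to ask every agent's $\Eval$ there. Recorded values determine everyone's value of any step function with recorded breakpoints. To cut a prescribed value for one agent from a piece with recorded endpoints, take whole components in order and cut inside the last one if necessary. With the new point recorded, this costs at most $n+1$ queries.

A \emph{dyadic point of depth $d\ge1$} is an odd multiple of $2^{-d}$ in $(0,1)$. We give it the weight $\pi(r)=2\cdot4^{-d}$. These weights form a probability distribution: choose depth $d$ with probability $2^{-d}$, and then one of its $2^{d-1}$ points uniformly. A draw takes three fair coins in expectation.

\subsection{Strategies}

A \emph{strategy} chooses each answer as a measurable, possibly random, function of the whole history. Future coins are independent of that history. An agent is \emph{honest} if all her answers are correct for her valuation.

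An agent is \emph{caught} if no valuation explains her answers. The run then ends and she receives nothing. This is easy to test: her answers, together with $F_i(0)=0$ and $F_i(1)=1$, must lie on the graph of a nondecreasing function, in which case linear interpolation explains them. Until someone is caught, every finite part of a run is therefore part of an honest run for some profile.

\begin{definition}[Truthfulness]
A protocol is \emph{truthful in expectation} if, for every profile and every agent, honesty maximises the expected true value of her share when the others are honest. It is truthful in expectation \emph{against fixed false valuations} if honesty is at least as good as answering throughout according to another valuation chosen before the run.
\end{definition}

\section{Local guarantees}\label{sec:local}

The protocol has three ingredients. A \emph{trade} changes the plan so as to reward correct reports and create advantages. \emph{Witness} turns any observed disagreement into a dyadic point at which to trade. \emph{Lottery} turns a plan into a short list of actual allocations.

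\subsection{Trades}

Suppose the agents report values $\theta_1,\dots,\theta_n\in[0,1]$ for the interval $[0,r]$. The trade at $r$ is the list $T^r$ of step functions
\[
T^r_i=g_i-\frac1n\sum_jg_j,\qquad\text{where}\quad g_j=\theta_j\one_{[0,r]}-\theta_j^2/2.
\]

\begin{lemma}[Trades]\label{lem:trade}
The functions $T_i^r$ sum to zero and satisfy $|T_i^r|\le1$. Agent $i$'s true value of her part is
\begin{equation}\label{eq:trade}
v_i(T_i^r)=\frac1{2n}\sum_{j\ne i}\bigl(\theta_j-F_i(r)\bigr)^2-\frac{n-1}{2n}\bigl(\theta_i-F_i(r)\bigr)^2.
\end{equation}
If her report is correct, then $\Delta_{ij}(T^r)=(\theta_i-\theta_j)^2/2$ for every $j$.
\end{lemma}
\begin{proof}
Each $g_j$ takes values in $[-1/2,1/2]$, which gives the first assertion. The other two follow by substituting
\[
v_i(g_j)=\theta_jF_i(r)-\theta_j^2/2=F_i(r)^2/2-\bigl(\theta_j-F_i(r)\bigr)^2/2.\qedhere
\]
\end{proof}

For example, let Alice and Bob value the left half at $0.8$ and $0.4$. The trade at $r=1/2$ gives Alice an extra fraction $0.08$ of the left half, in exchange for a fraction $0.12$ of the right half. Each gains $0.04$, and a false report would lower the gain of whoever made it.

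\subsection{Witnesses}

The protocol trades only at dyadic points, since their weights $\pi(r)$ are fixed before anyone answers. A disagreement may first appear somewhere else.

\begin{lemma}[Witnesses]\label{lem:witness}
Suppose agents $i$ and $j$ have reported different values at a point $z$. If at least one is honest, and nobody is caught, Witness stops after some number $d$ of rounds and at most $3nd$ queries. It returns a dyadic point of depth at most $d$ at which their reports differ by at least $4^{-d}$.

For each profile there is a finite $L$, independent of $i,j,z$, such that $d\le L$ when the agents are honest. For $b$-bit valuations one can take $L=b$.
\end{lemma}
\begin{proof}
List the dyadic points in order of depth. In round $d$, record the $d$th point of this list and the nearest multiples of $2^{-d}$ at or below and at or above $z$. Stop if the two reports differ by at least $4^{-d}$ at some point examined in rounds $1,\dots,d$. Such a point is neither $0$ nor $1$, and has depth at most $d$.

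Say $j$ is honest and $i$ reported $F_j(z)+e$ at $z$, with $e>0$. At the upper neighbour of $z$, agent $i$ must report at least this much, while $j$'s value tends to $F_j(z)$ as $d$ grows. Hence the search stops. If $e<0$, use the lower neighbour.

For honest agents, the distinct continuous functions $F_i,F_j$ differ at some dyadic point. The search stops once $d$ has reached that point's place in the list and $4^{-d}$ is below the difference there. Taking the largest such bound over all pairs with different valuations gives $L$.

For $b$-bit valuations, $F_i-F_j$ is affine between consecutive multiples of $2^{-b}$. It is therefore nonzero at one of the two neighbours examined in round $b$, and its value there is a multiple of $4^{-b}$.
\end{proof}

\subsection{Lotteries}

Agents who have always agreed have no advantage over one another, so their shares must be exactly equal in value. We group them into \emph{classes}, each with a fixed \emph{representative} who cuts for it.

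\begin{theorem}[From a plan to a lottery]\label{thm:lottery}
Let $x$ be a plan with recorded breakpoints and $x_j\ge1/(2n)$ for all $j$. Suppose that each class representative $c$ has the same value $v_c(x_j)$ for all $j$ in her class. Given an integer $N\ge1$ and $0<\alpha\le1$, the deterministic procedure Lottery uses $O(Nn^3\log(Nn/\alpha))$ queries. It returns complete allocations $Y^1,\dots,Y^N$ with recorded endpoints such that:
\begin{enumerate}[label=(\alph*)]
\item $|v_i(Y^k_j)-v_i(x_j)|\le\alpha$ for all $i,j,k$;
\item in each $Y^k$, each representative values the shares of all members of her class equally;
\item the average plan $y=N^{-1}\sum_kY^k$ satisfies $|y_j(z)-x_j(z)|\le2/N$ for all $j$ and $z$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) will make every outcome envy-free. Part (c) does not mention valuations. It allows us to subtract $y$ from a multiple of $x$ and still have a plan, even if the answers were false. The proof is in Section~\ref{sec:lottery}.

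\section{Truthful envy-free allocations}\label{sec:protocol}

The protocol keeps a plan $x$, a finite set $W$ of dyadic \emph{witnesses}, and a counter $s$. Initially $x_i=1/n$ everywhere, $W$ is empty and $s=1$. Two agents are \emph{classmates} if their reports coincide at every point of $W$. Put
\[
\omega=2^{s-1},\qquad \beta_t=\frac{4^{-t}}{4n},
\]
and let $N_s$ be the least power of two that is at least $16ns^2$. Stage $t=1,2,\dots$ has five steps.

\begin{enumerate}[label=(\arabic*)]
\item \emph{Trade.} Draw a dyadic point $\rho$ from $\pi$ and record it. Add to $x$ the list
\[
\omega\beta_t\Bigl(\sum_{r\in W}\pi(r)\,T^r+\one[\rho\notin W]\,T^\rho\Bigr).
\]
\item \emph{Test.} If two classmates differ at any recorded point, call Witness for them. Add its output to $W$ and begin the next stage.
\item \emph{Build a lottery.} Let $\gamma$ be the least advantage $\Delta_{ij}(x)$ between agents in different classes, or $1$ if there is one class. Call Lottery with $N=N_s$ and $\alpha=\gamma/2$. Let $y$ be the average of its allocations.
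\item \emph{Test again.} Repeat step (2), including the newly recorded points. If this ends the stage, discard the lottery.
\item \emph{Toss a coin.} On heads, return a uniformly chosen allocation of the lottery. On tails, replace $x$ by $2x-y$, increase $s$ by one and begin the next stage.
\end{enumerate}

In step (1), every dyadic point $r$ has expected coefficient $\omega\beta_t\pi(r)$. Making it a witness changes a rare large trade into a certain small one, without changing this expectation. Step (5) also preserves an expectation, since
\begin{equation}\label{eq:toss}
\tfrac12\,y+\tfrac12\,(2x-y)=x.
\end{equation}

\subsection{Envy-freeness and termination}

\begin{lemma}[The plan and the outcomes]\label{lem:invariant}
Suppose nobody has been caught, and compute values from the recorded answers. Then $x$ is always an envy-free plan with recorded breakpoints and $x_j\ge1/(2n)$. Every call to Lottery has a valid input, and every allocation available in step (5) is complete and envy-free.
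\end{lemma}
\begin{proof}
We use induction on the steps. Both updates preserve the sum $\sum_jx_j=1$ and introduce only recorded breakpoints.

\emph{The pointwise bound.} At stage $t$ we have $\omega\le2^{t-1}$. By Lemma~\ref{lem:trade}, step (1) changes each $x_j(z)$ by at most $2\omega\beta_t\le2^{-t}/(4n)$. Step (5) adds $x-y$, and does so at most once for each value of $s$. By Theorem~\ref{thm:lottery}(c), the total change from $1/n$ is at most
\[
\sum_{t\ge1}\frac{2^{-t}}{4n}+\sum_{s\ge1}\frac{1}{8ns^2}<\frac1{2n}.
\]

\emph{The input to Lottery.} Trades never lower an advantage, so $x$ is envy-free after step (1). Agents $i,j$ in different classes differ at some $r\in W$. The trade at that point gives
\begin{equation}\label{eq:margin}
\Delta_{ij}(x)\ge\tfrac12\beta_t\,\pi(r)\bigl(F_i(r)-F_j(r)\bigr)^2>0.
\end{equation}
Hence $0<\gamma\le1$. If step (2) passes, classmates $i,j$ value every part of $x$ identically. Envy-freeness then gives
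\[
v_i(x_i)\ge v_i(x_j)=v_j(x_j)\ge v_j(x_i)=v_i(x_i).
\]
So $\Delta_{ij}(x)=0$ for classmates, as Lottery requires.

\emph{The outcomes and the remainder.} Suppose step (4) passes. Classmates then agree with their representative on every piece of the lottery. By Theorem~\ref{thm:lottery}(b), their advantages over one another are zero in every $Y^k$, and therefore in $y$ and in $2x-y$.

For agents in different classes, part (a) gives $|\Delta_{ij}(Y^k)-\Delta_{ij}(x)|\le2\alpha=\gamma$. Since $\Delta_{ij}(x)\ge\gamma$, we obtain
\[
0\le\Delta_{ij}(Y^k)\le2\Delta_{ij}(x).
\]
The first inequality makes $Y^k$ envy-free. The second, averaged over $k$, makes $2x-y$ envy-free.
\end{proof}

\begin{lemma}[Termination]\label{lem:termination}
If all agents but at most one are honest, the run ends almost surely. At most $n-1$ stages end by adding a witness, and the counter reaches the value $s$ with probability at most $2^{1-s}$.
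\end{lemma}
\begin{proof}
Every stage is finite, by Lemma~\ref{lem:witness} and Theorem~\ref{thm:lottery}. Each new witness splits a class, which can happen at most $n-1$ times. Every other stage either catches an agent or reaches the coin toss. The counter increases only on tails.
\end{proof}

\subsection{Incentives}

An agent can affect which points become witnesses, where the cake is cut, and whether a stage reaches its toss. We show that none of this affects her expected value. Only her reports at traded points matter, and there any error is a loss.

\begin{proposition}[Honesty is optimal]\label{prop:truthful}
Fix a profile and an agent $i$, and suppose all other agents are honest. Put
\[
G(r)=\frac1{2n}\sum_{j\ne i}\bigl(F_i(r)-F_j(r)\bigr)^2,\qquad \Gamma=\sum_r\pi(r)G(r).
\]
Under every strategy, the expected true value of her share is at most $1/n+\Gamma/(12n)$. Honesty attains this bound, and every fixed false valuation falls strictly below it.
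\end{proposition}
\begin{proof}
The numbers $G(r)\in[0,1/2]$ and $\Gamma$ depend only on the true valuations. Let $B_t=\sum_{u\ge t}\beta_u=4^{-t}/(3n)$. If stage $t$ is reached, define at its start
\[
M_t=v_i(x_i)+\omega B_t\Gamma,
\]
using her true valuation. This is the value of her plan together with the reward that honesty would still earn. If the run has already ended, let $M_t$ be her true value of what she received. By Lemma~\ref{lem:invariant} and $\omega\le2^{t-1}$, we have $0\le M_t\le2$.

\emph{The trade.} Fix the history at the start of a reached stage $t$, and put
\[
H=\sum_{r\in W}\pi(r)G(r)+\one[\rho\notin W]\,G(\rho).
\]
The set $W$ is determined before $\rho$ is drawn, so $H$ has conditional mean $\Gamma$. Thus
\[
M'=M_t+\omega\beta_t(H-\Gamma)
\]
has conditional mean $M_t$. It is nonnegative because $H\ge0$ and $B_t\ge\beta_t$. By \eqref{eq:trade}, step (1) raises her true value by at most $\omega\beta_tH$, whatever she has reported. If she is not caught in that step, the new plan $x'$ satisfies
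\begin{equation}\label{eq:aftertrade}
v_i(x_i')+\omega B_{t+1}\Gamma\le M'.
\end{equation}

\emph{The end of the stage.} If she is caught during the stage, then $M_{t+1}=0\le M'$. If the stage ends by adding a witness, then $M_{t+1}$ is the left side of \eqref{eq:aftertrade}. Otherwise fix everything up to the toss. By \eqref{eq:toss}, the conditional mean of $M_{t+1}$ is
\[
\tfrac12\,v_i(y_i)+\tfrac12\bigl(v_i(2x'_i-y_i)+2\omega B_{t+1}\Gamma\bigr),
\]
which is again the left side of \eqref{eq:aftertrade}.

\emph{The whole run.} These cases give $\E M_{t+1}\le\E M_t$. By Lemma~\ref{lem:termination} and bounded convergence, her expected value is
\[
\lim_{t\to\infty}\E M_t\le M_1=\frac1n+\frac{\Gamma}{12n}.
\]
An honest agent is never caught and has equality in \eqref{eq:aftertrade}, so she attains the bound. A fixed false cumulative value $F_i'$ differs from $F_i$ at some dyadic point. By \eqref{eq:trade}, the first stage alone then lowers the expectation by
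\[
\beta_1\frac{n-1}{2n}\sum_r\pi(r)\bigl(F_i'(r)-F_i(r)\bigr)^2>0.\qedhere
\]
\end{proof}

\section{Lotteries with exact ties}\label{sec:lottery}

We now prove Theorem~\ref{thm:lottery}. Each point of the cake receives a label that determines its owner in all $N$ allocations at once. Every labelling gives nearly the right average at each point, which leaves us free to choose one that also gives nearly the right values. Small transfers then make the ties within classes exact.

\subsection{Rounding a fractional labelling}

The next lemma is a form of the rounding used in~\cite{AG,Aziz}; the elimination step also appears in~\cite{MS}. We include the proof because our tests may vary from cell to cell.

Let the cake be divided into finitely many intervals, called \emph{cells}, with recorded endpoints. Let $p$ be a probability distribution on a finite set of labels. A \emph{test} consists of an agent $i$ and a set $A(z)$ of labels for each point $z$, constant on each cell.

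\begin{lemma}[Rounding]\label{lem:round}
Given $R\ge1$ tests and $0<\zeta<1$, one can find with $O(Rn\log(Rn/\zeta))$ queries a labelling $\lambda$ of the cake, constant between recorded points, such that every test $(i,A)$ satisfies
\[
\Bigl|\,v_i\bigl(\{z:\lambda(z)\in A(z)\}\bigr)-\int p(A(z))\,dv_i(z)\Bigr|\le\zeta.
\]
\end{lemma}
\begin{proof}
Give each cell $E$ a distribution $p_E$ on the labels, initially $p$. We preserve the $R$ totals $\sum_Ev_i(E)\,p_E(A(E))$. Call $E$ \emph{mixed} if $p_E$ has at least two positive entries.

\emph{Few mixed cells.} If $R+1$ cells are mixed, choose two positive entries in each. Moving weight between the chosen entries gives $R+1$ degrees of freedom, so some nonzero movement preserves all $R$ totals. Follow it until an entry vanishes. No zero entry becomes positive, so repetition leaves at most $R$ mixed cells. This uses no queries.

\emph{Smaller mixed cells.} A cell with $\mu(E)=0$ may be given any single label. In any other mixed cell $E$, ask each agent with $v_i(E)>0$ for a point that halves her value of it. Cut $E$ at a weighted median of these points, with weights $v_i(E)$, and record the cut. The agents whose points lie at or to the left of the cut have at least half the weight, and each has at least half of her value on the left. The left part thus has $\mu$-value at least $\mu(E)/4$, and likewise for the right part. Hence both have $\mu$-value at most $3\mu(E)/4$. They inherit $p_E$, so the totals are unchanged.

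Alternate the two operations, beginning and ending with the first. A round of cuts costs at most $2Rn$ queries, and an unmixed cell never becomes mixed. After $K$ rounds, there are at most $R$ mixed cells, each of $\mu$-value at most $n(3/4)^K$. Give each an arbitrary label. Every total changes by at most $Rn(3/4)^K$, which is at most $\zeta$ for a suitable $K=O(\log(Rn/\zeta))$.
\end{proof}

\subsection{The allocations and their ties}

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
Set
\[
H=\lceil\log_2(2n^2/\alpha)\rceil,\qquad \zeta=\frac{2^{-H}}{8nN}.
\]

\emph{Labels.} For each point $z$, divide $[0,1)$ into consecutive half-open intervals $I_1(z),\dots,I_n(z)$ of lengths $x_1(z),\dots,x_n(z)$. Given a number $\xi\in[0,1)$, allocation $k\in[N]$ assigns $z$ to the agent $j$ for whom
\[
(\xi+k/N)\bmod1\ \in\ I_j(z).
\]
An interval of length $a$ contains within one of $Na$ of these $N$ equally spaced numbers. So, for \emph{every} $\xi$, the fraction of allocations that give $z$ to $j$ is within $1/N$ of $x_j(z)$.

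The plan has finitely many steps. We can therefore divide the range of $\xi$ into finitely many intervals on which all these assignments are constant. A label is one such interval together with a \emph{zone} in $[N]$. Its probability under $p$ is the length of the interval divided by $N$. A labelling defines complete allocations $Y^1,\dots,Y^N$, and a partition of the cake into the sets $Z^1,\dots,Z^N$ of points in each zone.

Under $p$, allocation $k$ gives $z$ to $j$ with probability $x_j(z)$, independently of the zone. Lemma~\ref{lem:round}, with $R=2Nn^2$ tests, thus supplies a labelling such that
\begin{equation}\label{eq:labels}
\bigl|v_i(Y_j^k)-v_i(x_j)\bigr|\le\zeta,\qquad
\bigl|v_i(Y_j^k\cap Z^k)-v_i(x_j)/N\bigr|\le\zeta
\end{equation}
for all $i,j,k$.

\emph{Exact ties.} Fix $k$ and a class with representative $c$. Her values of its members' shares are within $\zeta$ of a common number, and hence within $2\zeta$ of their mean. We take the excess from each share that is above the mean.

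For such a share, start from $Y_j^k\cap Z^k$. By \eqref{eq:labels} and $x_j\ge1/(2n)$, it is worth at least $1/(4nN)$ to $c$. Let her halve it, and keep the half of smaller $\mu$-value. After $H$ halvings, the remaining piece $D$ satisfies
\[
v_c(D)\ge\frac{2^{-H}}{4nN}=2\zeta,\qquad \mu(D)\le n2^{-H}.
\]
Remove from $D$ a piece that $c$ values at exactly the excess. The pieces removed within the class are together worth exactly the total shortfall of its other members. Let $c$ cut their union accordingly, and give the parts to those members. Doing this for every class and every $k$ keeps the allocations complete and proves (b).

\emph{Errors.} The cake moved in one allocation has $\mu$-value at most $n^22^{-H}\le\alpha/2$. Together with \eqref{eq:labels} and $\zeta\le\alpha/2$, this proves (a). All cake moved in allocation $k$ lies in $Z^k$. Each point therefore changes owner in at most one allocation, which changes the average there by at most $1/N$. This proves (c).

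\emph{Queries.} The labelling costs $O(Nn^3\log(Nn/\alpha))$ queries. The transfers make at most $Nn(H+2)$ cuts, each costing at most $n+1$ queries, which fits the same bound.
\end{proof}

\section{Query cost and computation}\label{sec:cost}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:computation}]
Lemmas~\ref{lem:invariant} and~\ref{lem:termination} give a complete envy-free allocation almost surely, and Proposition~\ref{prop:truthful} gives part (b). It remains to bound the cost with honest agents.

\emph{Queries.} Let $L$ be as in Lemma~\ref{lem:witness}. Every witness has weight at least $2\cdot4^{-L}$. It separates the pair for which it was found by at least $4^{-L}$, but it may separate other pairs by less. Let $L'\ge L$ be such that every nonzero difference $|F_i(r)-F_j(r)|$ at a dyadic point of depth at most $L$ is at least $4^{-L'}$. There are finitely many such points, so $L'$ is finite and depends only on the profile. For $b$-bit valuations we can take $L'=L=b$.

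By \eqref{eq:margin}, stage $t$ has $\gamma\ge\beta_t\,64^{-L'}$. If its counter is $s$, then $t\le n-1+s$ and $N_s<32ns^2$. By Theorem~\ref{thm:lottery} and Lemma~\ref{lem:witness}, the stage uses
\[
O\bigl(n^4s^2(n+L'+s)\bigr)
\]
queries. At most $n$ stages have the same counter. By Lemma~\ref{lem:termination}, the expected total is at most
\[
\sum_{s\ge1}2^{1-s}\cdot n\cdot O\bigl(n^4s^2(n+L'+s)\bigr)=O\bigl(n^5(n+L')\bigr).
\]
This completes parts (a) and (c).

\emph{Coins.} There are at most $n+1$ stages in expectation. Each uses a constant expected number of coins for $\rho$ and for the toss. The final choice uses $\log_2N_s$ coins, with expectation $O(\log n)$.

\emph{Operations.} Take $b$-bit valuations. While the counter is at most $s$, the number $P$ of recorded points is polynomial in $n,b,s$. A plan has at most $P+1$ steps, so a call to Lottery has $O(N_s^2nP)$ labels. Each elimination move in Lemma~\ref{lem:round} solves one linear system with $R$ equations and removes a positive entry. A round therefore needs polynomially many operations. Everything else is sorting and arithmetic on the recorded table. The total work up to counter $s$ is thus polynomial in $n,b,s$, and summing against $2^{1-s}$ proves the proposition.
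\end{proof}

\section{The cost of truthfulness}\label{sec:lower}

The hard profiles differ from length only in how much the agents like one short interval. Let $0<w\le h\le1/8$, with $1/w$ an integer. Choose $J$ uniformly from the $1/w$ consecutive intervals of length $w$. An agent of \emph{type} $\theta\in\{0,1,3,4\}$ has the valuation
\[
v(S)=(1-\theta h)\,|S|+\theta h\,\frac{|S\cap J|}{w},
\]
where $|S|$ is length. Its density is positive, so cut replies are unique. We use three lists of types:
\[
A=(1,0,0,\dots,0),\qquad B=(4,0,0,\dots,0),\qquad C=(4,3,0,\dots,0).
\]
Only the first two agents change type. An allocation \emph{splits} $J$ if no agent receives all of it. Probabilities and expectations in the next two subsections are over both $J$ and the protocol's coins.

\subsection{The interval must sometimes be split}

If $J$ stays whole, agent 1 receives it and compensates the others with length. She would like that price to be low, while agent 2 would like it to be high. Their incentives cannot both be met.

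\begin{lemma}[Forced splitting]\label{lem:split}
Suppose a protocol on these valuations terminates almost surely, returns complete envy-free allocations, and is truthful in expectation against fixed false valuations. For $A$ or for $C$, it splits $J$ with probability at least $1/(4n)$.
\end{lemma}
\begin{proof}
For an outcome $X$, write $\ell_j=|X_j|$ and $a_j=|X_j\cap J|/w$. After division by $1-\theta h$, an agent of type $\theta$ values $X_j$ at
\[
\ell_j+\tau_\theta a_j,\qquad\text{where}\quad\tau_\theta=\frac{\theta h}{1-\theta h}.
\]
Since $h\le1/8$, we have $\tau_1\le\tau_3/3$ and $\tau_4\le5\tau_3/3$. Let $\delta$ be the larger of the splitting probabilities for $A$ and $C$.

In all three lists, agent 1 has a strictly higher type than anyone else. If $J$ is not split, she receives it. Indeed, if it went to $j\ne1$, then $\ell_1-\ell_j$ would be at least agent 1's coefficient $\tau$ and at most $j$'s.

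In $A$ and $B$, agents $2,\dots,n$ value only length, so their lengths are equal. Writing $p=\ell_2-\ell_1$, completeness gives
\[
\ell_2=\frac{1+p}{n},\qquad \ell_1=\frac{1-(n-1)p}{n}.
\]

\emph{Agent 1 bounds the price from above.} In $A$, her lack of envy gives $p\le\tau_1$, and $\E_Aa_1\ge1-\delta$. When the true types are $B$, she can obtain the outcome of $A$ by acting as type 1. Truthfulness, averaged over $J$, gives
\[
\frac{1-(n-1)\E_Bp}{n}+\tau_4\ \ge\ \frac{1-(n-1)\tau_1}{n}+\tau_4(1-\delta).
\]
Hence
\begin{equation}\label{eq:upperprice}
\E_Bp\le\tau_1+2\tau_4\delta\le\tau_3\Bigl(\frac13+\frac{10}{3}\delta\Bigr).
\end{equation}

\emph{Agent 2 bounds it from below.} A complete envy-free allocation gives every agent at least a $1/n$ share. In $C$, this says $\ell_2+\tau_3a_2\ge(1+\tau_3)/n$, and $\E_Ca_2\le\delta$. When the true types are $B$, agent 2 values only length and can obtain the outcome of $C$ by acting as type 3. Therefore
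\[
\frac{1+\E_Bp}{n}\ \ge\ \E_C\ell_2\ \ge\ \frac{1+\tau_3}{n}-\tau_3\delta,
\]
so $\E_Bp\ge\tau_3(1-n\delta)$.

Comparing with \eqref{eq:upperprice} gives $2/3\le(n+10/3)\delta\le8n\delta/3$.
\end{proof}

\subsection{The interval is hard to find}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q$ be the number of queries, and let $q\ge0$ be an integer. A query \emph{touches} $J$ if its queried point lies in the interior of $J$.

Fix $h$, the list of types and the protocol's random choices. At a point $z$ to the left of $J$, an agent of type $\theta$ has cumulative value $(1-\theta h)z$. To the right of $J$ she has $(1-\theta h)z+\theta h$. A query that does not touch $J$ thus has at most two possible answers, and these depend on neither $J$ nor $w$. The possible transcripts without a touch lie in one binary tree.

Consider the query at a node of this tree. An $\Eval$ touches at most one choice of $J$. A query $\Cut_i(y)$ touches $J=[z,z+w]$ only if
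\[
(1-\theta h)z<y<(1-\theta h)(z+w)+\theta h.
\]
This confines $z$ to an interval of length $w+\tau_\theta\le9h$. In either case, the touched choices of $J$ have total probability at most $9h+w\le10h$. There are fewer than $2^q$ nodes of depth below $q$. Averaging over the protocol's random choices gives
\begin{equation}\label{eq:touch}
\Pr[J\text{ is split}]\le\Pr[Q>q]+10h\,2^q+\eta,
\end{equation}
where $\eta$ is the probability of splitting $J$ after at most $q$ queries, none of which touches it.

\emph{Part (a).} Given $q$, choose $h$ with $10h\,2^q\le1/(16n)$. For fixed random choices, the runs counted by $\eta$ have finitely many possible outputs, independent of $w$. These outputs have finitely many endpoints, and $J$ is split only if it contains one. The probability of this tends to zero with $w$. By bounded convergence, we may choose $w$ so that $\eta\le1/(16n)$ for both $A$ and $C$. Lemma~\ref{lem:split} and \eqref{eq:touch} now give $\Pr[Q>q]\ge1/(8n)$ for one of these lists. The same then holds for some fixed $J$.

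\emph{Part (b).} We may assume that $q=\lfloor b-\log_2(80n)\rfloor$ is nonnegative. Take $h=w=2^{-b}$. The densities are $1-\theta h$ outside $J$ and $1-\theta h+\theta$ inside it, so they are $b$-bit and lie in $[1/2,5]$. The protocol cuts only at queried points, so $\eta=0$. Also $10h\,2^q\le1/(8n)$. As before, some fixed profile has $\Pr[Q>q]\ge1/(8n)$. On that profile $\E Q\ge(q+1)/(8n)$, which proves the bound.
\end{proof}

\subsection{Partial allocations}

The proof of Lemma~\ref{lem:split} uses completeness: the length that agent 1 gives up must go to the others. If it may be discarded, the cost need not grow with the precision, at least for bounded densities such as those in Theorem~\ref{thm:lower}(b).

We use the following result of Aziz~\cite[Section~5, Lemma~7]{Aziz}. A \emph{suffix} of an ordered piece is what remains after an initial part is removed. Given $n$ disjoint ordered pieces with recorded endpoints, a deterministic procedure uses $O(n^5\log n)$ queries to give each agent a suffix of a different piece, without envy. Moreover, the pieces can be listed so that, for each shortened piece, the holder of some earlier piece values its suffix exactly as much as her own. In particular, the first piece is whole. The incentive argument below is the usual one for minimum equilibrium prices, due to Demange and Gale~\cite{DG}.

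\begin{mainproposition}[Bounded queries with disposal]\label{prop:partial}
Let $n\ge2$, $\Lambda\ge1$ and $0<\varepsilon,\delta<1$. For valuations with $0<v_i(I)\le\Lambda|I|$ on every interval $I$ of positive length, there is a truthful-in-expectation protocol that uses
\[
O\bigl(n^5\log n+n^2\Lambda\varepsilon^{-2}\log(n/\delta)\bigr)
\]
queries on every run. With honest agents, it always returns an exactly envy-free partial allocation, and with probability at least $1-\delta$ every agent receives at least $(1-\varepsilon)/n$.
\end{mainproposition}
\begin{proof}
Divide the cake into $m=\lceil2\Lambda\varepsilon^{-2}\ln(n^2/\delta)\rceil$ blocks of equal length, and each block into $n$ equal intervals. Distribute each block's intervals among $n$ pieces by an independent uniform cyclic shift. Record the endpoints and run the trimming procedure.

An agent's value of a piece has mean $1/n$ and is a sum of independent terms in $[0,\Lambda/(nm)]$. By the Chernoff bound, it falls below $(1-\varepsilon)/n$ with probability at most $\exp(-\varepsilon^2m/(2\Lambda))\le\delta/n^2$. One piece stays whole and nobody envies its holder, so a union bound gives the share guarantee.

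For truthfulness, fix the shifts and suppose that agent $i$ gains by deviating. She is not caught, so the resulting suffixes are still envy-free for all other agents. Let $U$ be the set of pieces whose suffix is longer than in the honest run. Agent $i$ now holds a piece of $U$, since she has gained.

Every piece of $U$ is shortened in the honest run. Consider its honest holders, together with the earlier holder who is tied with the first piece of $U$ in the list. These are $|U|+1$ agents, each with a favourite in $U$ in the honest run. After the deviation, that favourite is strictly better, and no piece outside $U$ has improved. Each of these agents other than $i$ must therefore hold a piece of $U$, and so does $i$. This puts $|U|+1$ agents on $|U|$ pieces, a contradiction.
\end{proof}

\section{Further questions}

The dependence on $b$ is settled for each fixed $n$, but the dependence on $n$ is not. We also leave three qualitative questions open. Does Proposition~\ref{prop:partial} hold without a density bound? For $n\ge3$, is there a truthful-in-expectation protocol with expected cost bounded in $n$ that always gives every agent at least $1/n$, if envy is allowed? Finally, can Theorem~\ref{thm:main}(a) and (b) be achieved when evaluations are allowed only at points returned by earlier cut queries?

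\end{document}
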